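# FAST PROXIMAL METHODS ACROSS SPECTRAL GAPS VIA TIME SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of gradient evaluations needed to find the critical point of a function on a Hilbert space, or to carry out a large proximal step, given a set $E$ that contains the spectrum of the Hessian at every point. The function need not be convex, the eigenspaces may vary with the point, and the Hessian need not have a modulus of continuity. Let $E$ be a union of $n$ compact intervals avoiding $0$, with condition numbers $\kappa_1,\dots,\kappa_n$ and overall condition number $\kappa$. If $E\cap(-E)$ has measure zero, nested proximal algorithms halve the error from any starting point with $\sqrt{\kappa_1\cdots\kappa_n}$ evaluations, up to a factor $(2+n^{-1}\log\kappa)^{O(n)}$. Up to that factor, no deterministic method is faster in infinite dimension, even on quadratics. Without the condition on $E\cap(-E)$, our upper bound is at most squared. We give applications to nonconvex functions whose negative curvatures stay away from zero, and to unconstrained cohypomonotone min-max problems with an arbitrarily large parameter.

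**Key words.** inertial proximal algorithms, time scaling, spectral gaps, nonconvex saddle points, oracle complexity

**AMS subject classifications.** 49M37, 65K05, 90C25, 90C26, 90C47, 90C60

## 1. Introduction.

We work in a real Hilbert space $\mathcal H$, with a function $\Phi:\mathcal H\to\mathbb R$ whose gradient is Lipschitz continuous. For convex $\Phi$, Attouch, Chbani, and Riahi [3] derived the inertial proximal algorithm

$$
(\mathrm{IPA})\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=(I+\lambda_k\nabla\Phi)^{-1}(y_k)
$$

from a damped dynamic rescaled in time. Like Güler's method [11], it converges at any prescribed polynomial rate when the steps $\lambda_k$ grow suitably.

Two questions then arise. What does a large step cost? And what can large steps achieve without convexity, a direction proposed in [3, section 8]? If one only knows that $\Phi$ is convex with $L$-Lipschitz gradient, a step $\lambda$ costs about $\sqrt{\lambda L}$ gradient evaluations, which cancels the gain. We show that this price is paid only at the scales of curvature that $\Phi$ actually has, and that negative curvature can be handled as well.

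Our hypothesis is that a known set $E$ contains the spectrum of $\nabla^2\Phi(x)$ for every $x$. Definition 2.1 expresses this without second derivatives. We assume that

$$
(H)\qquad E\text{ is the union of }n\ge1\text{ disjoint compact intervals, and }0\notin E .
$$

Then $\Phi$ has a unique critical point $x^*$, which may be a saddle point of any index. Set

$$
\kappa=\frac{\max_E|s|}{\min_E|s|},\qquad
W=\exp\Big(\frac12\int_E\frac{ds}{|s|}\Big),\qquad
\omega=\exp\Big(\frac12\int_{E\cap(-E)}\frac{ds}{|s|}\Big).
$$

Thus $W=\sqrt{\kappa_1\cdots\kappa_n}$, where $\kappa_i$ is the ratio of the largest to the smallest modulus in the $i$th interval. Also $1\le\omega\le W$.

We prove that the worst-case number $N_\varepsilon^*$ of gradient evaluations needed by the best deterministic method to obtain $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$, for $0<\varepsilon<1$, satisfies

$$
\frac{W-1}{2}\,\log\frac1\varepsilon\ \le\ N_\varepsilon^*\ \le\ \Big(2+\frac{\log\kappa}{n}\Big)^{Cn}\,W\omega\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil. \tag{1.1}
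$$

Here and below, $C$ denotes a universal constant which may change from line to line. The upper bound holds in every dimension. The lower bound is for infinite-dimensional $\mathcal H$, and holds already for quadratics.

The first factor on the right is polylogarithmic in $\kappa$ for fixed $n$, and is $\kappa^{o(1)}$ when $n=o(\log\kappa)$. Up to this factor, *the nonlinear equation $\nabla\Phi(x)=0$ is no harder than a linear system with the same spectrum, provided $\omega=1$.* This covers all convex functions satisfying the hypothesis, and all nonconvex ones whose positive and negative curvatures occupy different scales. When $\omega$ is large the two bounds do not match, and we leave that gap open.

Three model cases illustrate the result.

- Let $E=[\mu,2\mu]\cup[L/2,L]$ with $L>4\mu>0$. The error is halved with $\log^C(L/\mu)$ evaluations, in place of Nesterov's $\sqrt{L/\mu}$. The flat directions may depend on the point.
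- Let $E=[-2\nu,-\nu]\cup[\mu,L]$ with $0<\mu\le\nu\le L$. The saddle point is found at Nesterov's rate, up to logarithmic factors. The function need not be convex-concave in any linear coordinates.
- Let $E=[-L,-\mu]\cup[\mu,L]$. Every bi-Lipschitz gradient field can be inverted, from any starting point, with $(L/\mu)^2$ evaluations up to logarithmic factors.

Section 2 introduces proximal steps of arbitrary size and sign, and shows how they change the spectrum. Section 3 analyzes three elementary schemes. In section 4 we nest them to prove the upper bound in (1.1), and in section 5 we prove the lower bound. Section 6 contains applications, section 7 a comparison with earlier work, and section 8 some open questions. The appendix relates our hypothesis to the Hessian and gives an example.

## 2. Proximal steps of arbitrary size and sign.

### 2.1. Spectral constraints without second derivatives.

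**Definition 2.1.** *Let $E\subset\mathbb R$ be nonempty and compact. The class $\mathcal C(E)$ consists of the maps $F=\nabla\Phi$, with $\Phi\in C^1(\mathcal H)$, such that*

$$
a\|F(x)-F(y)\|^2+b\langle F(x)-F(y),x-y\rangle+c\|x-y\|^2\ge0\qquad\forall x,y\in\mathcal H \tag{2.1}
$$

*whenever the real polynomial $as^2+bs+c$ is nonnegative on $E$.*

For $\Phi\in C^2$, this holds exactly when every Hessian has its spectrum in $E$; see Proposition A.1. The class grows with $E$. If $F\in\mathcal C(E)$, then

$$
\beta F+\gamma I-z\in\mathcal C(\beta E+\gamma)\qquad(\beta,\gamma\in\mathbb R,\ z\in\mathcal H). \tag{2.2}
$$

With $\mu=\min_E|s|$ and $L=\max_E|s|$, we also have

$$
\mu\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|. \tag{2.3}
$$

Conversely, a gradient field satisfying (2.3) belongs to $\mathcal C([-L,-\mu]\cup[\mu,L])$. To see this, evaluate the polynomial at $s=\pm\|F(x)-F(y)\|/\|x-y\|$ and apply the Cauchy–Schwarz inequality.

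We will use the following fact twice. Suppose that $F=\nabla\Phi$ is Lipschitz and that $I+\lambda F$ has a Lipschitz inverse $J_\lambda:\mathcal H\to\mathcal H$. Then

$$
\Psi(z):=\lambda\Phi(J_\lambda z)+\tfrac12\|z-J_\lambda z\|^2\quad\text{satisfies}\quad\nabla\Psi=I-J_\lambda . \tag{2.4}
$$

Indeed, let $x=J_\lambda z$ and $x'=J_\lambda z'$. Since $\lambda F(x)=z-x$,

$$
\begin{aligned}
\Psi(z')-\Psi(z)&=\langle z-x,x'-x\rangle+\langle z-x,(z'-x')-(z-x)\rangle+O(\|z'-z\|^2)\\
&=\langle z-x,z'-z\rangle+O(\|z'-z\|^2).
\end{aligned}
$$

### 2.2. A Lyapunov function without convexity.

The function $\|F\|^2$ need not be differentiable. The difference between $\Phi$ and its Moreau envelope is comparable to it, and has a Lipschitz gradient.

**Lemma 2.2.** *Let $F=\nabla\Phi$ satisfy (2.3) with $L=1$ and $\mu>0$. Let $p=p(x)$ minimize $\Phi(p)+\|x-p\|^2$, and set*

$$
M(x)=\Phi(x)-\Phi(p)-\|x-p\|^2 .
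$$

*Then the following hold.*

(i) $\frac16\|F(x)\|^2\le M(x)\le\frac12\|F(x)\|^2$.

(ii) $\nabla M(x)=F(x)-2(x-p)$, $\ \|\nabla M(x)\|\ge\mu\|x-p\|$, *and* $\|F(x)\|\le3\|x-p\|$.

(iii) *If $\|d-\nabla M(x)\|\le\frac12\|\nabla M(x)\|$, then $M(x-\frac13d)\le(1-\frac{\mu^2}{36})M(x)$.*

(iv) *$F$ is a bijection of $\mathcal H$.*

*Proof.* The function being minimized is strongly convex. Its minimizer is characterized by $F(p)=2(x-p)$, so $p(\cdot)$ is $2$-Lipschitz.

(i) We have $M(x)=\max_u\{\Phi(x)-\Phi(x-u)-\|u\|^2\}$. Moreover, $\Phi(x)-\Phi(x-u)$ differs from $\langle F(x),u\rangle$ by at most $\frac12\|u\|^2$. Maximizing the two resulting quadratics gives the bounds.

(ii) By (2.4) with $\lambda=\frac12$,

$$
\nabla M(x)=F(x)-2(x-p)=F(x)-F(p).
$$

Both inequalities now follow from (2.3). This formula also shows that $\nabla M$ is $3$-Lipschitz.

(iii) The descent lemma gives

$$
M(x-\tfrac13d)\le M(x)-\tfrac16\big(\|\nabla M(x)\|^2-\|d-\nabla M(x)\|^2\big)\le M(x)-\tfrac18\|\nabla M(x)\|^2 .
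$$

By (i) and (ii), $\|\nabla M(x)\|^2\ge\frac{2\mu^2}{9}M(x)$.

(iv) Iterating (iii) produces a sequence with $F(x_k)\to0$. It is Cauchy by (2.3), so $F$ has a zero. The same applies to $F-z$ for every $z$. Injectivity follows from (2.3). ∎

After scaling, we conclude that every $F\in\mathcal C(E)$ is a bi-Lipschitz bijection when $0\notin E$. We denote its zero by $x^*$.

### 2.3. Time scaling as a change of spectrum.

**Lemma 2.3.** *Let $F\in\mathcal C(E)$, and let $\lambda\ne0$ satisfy $-1/\lambda\notin E$. Then $J_\lambda=(I+\lambda F)^{-1}$ is well defined and Lipschitz on $\mathcal H$. The map $I-J_\lambda$ has the same zeros as $F$, and*

$$
I-J_\lambda\in\mathcal C\Big(\Big\{\frac{\lambda s}{1+\lambda s}:s\in E\Big\}\Big).
$$

*Proof.* The first assertion follows from (2.2) and Lemma 2.2(iv), and the one on zeros is immediate. By (2.4), $I-J_\lambda$ is a gradient.

Suppose that $at^2+bt+c\ge0$ on the displayed set. Then

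$$
a(\lambda s)^2+b\lambda s(1+\lambda s)+c(1+\lambda s)^2\ge0\quad\text{on }E .
$$

Apply (2.1) to this polynomial. Since $(I-J_\lambda)(x+\lambda F(x))=\lambda F(x)$, the result is (2.1) for $I-J_\lambda$. ∎

The step $\lambda$ may be negative, or too large for the proximal subproblem to be convex. In these cases $J_\lambda z$ is the unique critical point of that subproblem.

**Definition 2.4.** *Let $0\notin E$ and $\eta\ge0$. Consider deterministic algorithms which start from a point $x_0$ and, on querying $z$, receive a vector $\widetilde F(z)$ with*

$$
\|\widetilde F(z)-F(z)\|\le\eta\|F(z)\| .
$$

*We write $N_\eta(E)$ for the least number of queries with which such an algorithm returns a point satisfying $\|x-x^*\|\le\frac12\|x_0-x^*\|$, for all $x_0$, all $F\in\mathcal C(E)$, and all admissible answers. We set $N(E)=N_0(E)$.*

The number $N_\eta(E)$ is nondecreasing in $E$, and is unchanged when $E$ is multiplied by a nonzero scalar.

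**Proposition 2.5.** *Let $\sigma,\sigma'\notin E$ be distinct, let $\psi(s)=\frac{s-\sigma'}{s-\sigma}$, and let $0<\eta<1$. Then*

$$
N(E-\sigma')\le\lceil\log_2(1/\eta)\rceil\;N_\eta(\psi(E))\;N(E-\sigma).
$$

*Proof.* Take $F\in\mathcal C(E-\sigma')$ and $\lambda=1/(\sigma'-\sigma)$. By Lemma 2.3, $G=I-J_\lambda$ belongs to $\mathcal C(\psi(E))$ and has the same zero as $F$. It therefore suffices to answer $N_\eta(\psi(E))$ queries to $G$ with relative error $\eta$.

Given $z$, the point $J_\lambda z$ is the zero of $F+(I-z)/\lambda\in\mathcal C(E-\sigma)$. Its distance from $z$ is $\|G(z)\|$. Starting from $z$ and halving the error $\lceil\log_2(1/\eta)\rceil$ times gives an admissible answer. ∎

## 3. Three elementary schemes.

When $\Phi$ is convex with minimizer $x^*$, we write

$$
\Delta(x)=\Phi(x)-\Phi(x^*),\qquad D(x,y)=\Phi(x)-\Phi(y)-\langle F(y),x-y\rangle .
$$

If moreover $F$ is $1$-Lipschitz, then [18, Theorem 2.1.5]

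$$
\tfrac12\|F(x)-F(y)\|^2\le D(x,y)\le\tfrac12\|x-y\|^2 . \tag{3.1}
$$

Consequently $\|F\|^2\le2\Delta$, the function $\sqrt\Delta$ is $2^{-1/2}$-Lipschitz, and $I-F$ is nonexpansive.

### 3.1. Curvature of one sign.

Here we use Nesterov's method. We recall its classical Lyapunov analysis in order to include the errors.

**Proposition 3.1.** *For $0<\mu\le1$ and $\eta=\mu/8$, we have $N_\eta([\mu,1])\le C\mu^{-1/2}\log(2/\mu)$.*

*Proof.* The potential is $\mu$-strongly convex. Set $q=\sqrt\mu$ and $x_{-1}=x_0$, and iterate

$$
y_k=x_k+\tfrac{1-q}{1+q}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\widetilde F(y_k).
$$

Let $v_k=x_{k-1}+(x_k-x_{k-1})/q$ and $V_k=\Delta(x_k)+\frac\mu2\|v_k-x^*\|^2$. Note that $y_k-x_k=q(v_k-y_k)$.

Suppose first that the answer at step $k$ is exactly $g=F(y_k)$. Then $v_{k+1}=(1-q)v_k+qy_k-g/q$, so

$$
\begin{aligned}
\tfrac\mu2\|v_{k+1}-x^*\|^2\le{}&(1-q)\tfrac\mu2\|v_k-x^*\|^2+q\tfrac\mu2\|y_k-x^*\|^2+\tfrac12\|g\|^2\\
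&-\langle g,\ q(y_k-x^*)+(1-q)(y_k-x_k)\rangle .
\end{aligned}
$$

Add $\Delta(x_{k+1})\le\Delta(y_k)-\frac12\|g\|^2$, and use $D(x_k,y_k)\ge0$ and $D(x^*,y_k)\ge\frac\mu2\|y_k-x^*\|^2$. This gives $V_{k+1}\le(1-q)V_k$.

An error $e$ in the answer changes $\sqrt{V_{k+1}}$ by at most $\|e\|$. Since $y_k$ lies between $x_k$ and $v_k$,

$$
\|e\|\le\eta\|y_k-x^*\|\le\eta\sqrt{2V_k/\mu}\le\tfrac q4\sqrt{V_k}.
$$

Hence $\sqrt{V_{k+1}}\le(1-q/4)\sqrt{V_k}$. The claim follows from $V_0\le\|x_0-x^*\|^2$ and $V_k\ge\frac\mu2\|x_k-x^*\|^2$. ∎

### 3.2. Curvature of both signs.

**Proposition 3.2.** *For $0<\mu\le1$ and $\eta=\mu/26$,*

$$
N_\eta([-1,-\mu]\cup[\mu,1])\le C\mu^{-2}\log^2(2/\mu).
$$

*Proof.* We iterate the step of Lemma 2.2(iii). At the current point $x$, compute

$$
p_0=x,\qquad p_{j+1}=x-\tfrac12\widetilde F(p_j).
$$

Set $r=\|x-p(x)\|$ and $e_j=\|p_j-p(x)\|$. Since $\|F(p_j)\|\le2r+e_j$,

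$$
e_{j+1}\le\tfrac12e_j+\tfrac\eta2(2r+e_j)\le\tfrac34e_j+\eta r .
$$

Thus $e_j\le5\eta r$ as soon as $(3/4)^j\le\eta$. For the first such $j$, take $d=\widetilde F(x)-2(x-p_j)$. By Lemma 2.2(ii),

$$
\|d-\nabla M(x)\|\le3\eta r+10\eta r=\tfrac\mu2r\le\tfrac12\|\nabla M(x)\|.
$$

So $C\log(2/\mu)$ queries multiply $M$ by at most $1-\mu^2/36$. Finally, Lemma 2.2(i) and (2.3) give $\frac{\mu^2}6\|x-x^*\|^2\le M(x)\le\frac12\|x-x^*\|^2$. Hence $C\mu^{-2}\log(2/\mu)$ such steps suffice. ∎

### 3.3. Crossing a gap.

We now alternate short steps with one very long step. In the nonlinear case there are no invariant subspaces on which to analyze them. Instead, we show that the short steps turn the gradient into a direction of low curvature, and that such a direction keeps a low curvature over a long distance.

**Proposition 3.3.** *Let $0<\ell\le10^{-5}$ and $\Lambda=\log(1/\ell)$. Let $m\in(0,1]$ satisfy $\frac1m-1\le\frac1{40\Lambda}$. Then, for $\eta=\ell^3$,*

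$$
N_\eta([\ell/4,\ell]\cup[m,1])\le C\Lambda^3 .
$$

*Proof.* The potential is $\ell/4$-strongly convex, and $\Lambda>11.5$. The polynomial $(s-\ell)(s-m)$ in (2.1), together with the monotonicity of $F$, gives

$$
\langle F(x)-F(y),x-y\rangle\le\tfrac1m\|F(x)-F(y)\|^2+\ell\|x-y\|^2 . \tag{3.2}
$$

Set $T=\lceil\log_2(1/\ell)\rceil\le2\Lambda$ and $\tau=1/(32\Lambda\ell)\in[1,1/\ell]$. Writing $g_k=F(x_k)$, one cycle of the exact algorithm is

$$
x_{k+1}=x_k-g_k\quad(0\le k<T),\qquad x^+=x_T-\tau g_T . \tag{3.3}
$$

For the analysis, we extend the first recursion to $k=T$ and put $h_k=g_k-g_{k+1}$.

*Step 1: the short steps.* By (3.1), $\langle h_k,g_k\rangle\ge\|h_k\|^2$. Hence

$$
\langle h_k,g_{k+1}\rangle\ge0,\qquad\|g_{k+1}\|\le\|g_k\|,\qquad\|h_k\|\le\|g_k\|.
$$

The three-point identity reads

$$
D(x_k,x_{k+2})=D(x_k,x_{k+1})+D(x_{k+1},x_{k+2})+\langle h_{k+1},g_k\rangle .
$$

Substitute $g_k=g_{k+2}+h_{k+1}+h_k$ in the last term and use (3.1). We obtain

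$$
D(x_k,x_{k+2})\ge\tfrac12\|h_k+h_{k+1}\|^2+\|h_{k+1}\|^2 .
$$

Add $D(x_{k+2},x_k)\ge\frac12\|h_k+h_{k+1}\|^2$, and compare the sum with (3.2) for the pair $(x_k,x_{k+2})$. This gives

$$
\|h_{k+1}\|^2\le\big(\tfrac1m-1\big)\|h_k+h_{k+1}\|^2+4\ell\|g_k\|^2 .
$$

Both $\sqrt{1/m-1}$ and $\sqrt\ell$ are at most $1/20$. Taking square roots and using $\|g_k\|\le\|g_{k+1}\|+\|h_k\|$, we get

$$
\|h_{k+1}\|\le\tfrac14\|h_k\|+3\sqrt\ell\,\|g_{k+1}\| .
$$

The same triangle inequality then yields

$$
\|h_{k+1}\|-6\sqrt\ell\,\|g_{k+1}\|\le\tfrac14\|h_k\|-3\sqrt\ell\,(\|g_k\|-\|h_k\|)\le\tfrac12\big(\|h_k\|-6\sqrt\ell\,\|g_k\|\big).
$$

Since $2^{-T}\le\ell$, it follows that

$$
\|h_T\|\le6\sqrt\ell\,\|g_T\|+\ell\|g_0\| . \tag{3.4}
$$

*Step 2: the long step.* Let $b(t)=D(x_T-tg_T,x_T)$. This function is convex and vanishes at $0$. By (3.2), (3.4), and $1/m\le2$,

$$
b(1)\le b'(1)=\langle h_T,g_T\rangle\le145\,\ell\|g_T\|^2+4\ell^2\|g_0\|^2 .
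$$

Applying (3.2) and then (3.1) to the pair $(x_T-tg_T,x_T)$ gives the differential inequality

$$
t\,b'(t)\le\tfrac2m\,b(t)+\ell t^2\|g_T\|^2 .
$$

Thus $(t^{-2/m}b)'\le\ell\|g_T\|^2/t$ for $t\ge1$. We integrate from $1$ to $\tau$, using $\tau^{2/m}\le e^{1/20}\tau^2$ and $145+\log\tau\le14\Lambda$:

$$
b(\tau)\le16\Lambda\ell\tau^2\|g_T\|^2+5\ell^2\tau^2\|g_0\|^2\le\frac\tau2\|g_T\|^2+\frac{\Delta(x_0)}{256\Lambda}.
$$

Now $\Delta(x^+)=\Delta(x_T)-\tau\|g_T\|^2+b(\tau)$. Strong convexity gives $\|g_T\|^2\ge\frac\ell2\Delta(x_T)$, and $\Delta(x_T)\le\Delta(x_0)$. Therefore

$$
\Delta(x^+)\le\Big(1-\frac1{128\Lambda}\Big)\Delta(x_T)+\frac{\Delta(x_0)}{256\Lambda}\le\Big(1-\frac1{256\Lambda}\Big)\Delta(x_0). \tag{3.5}
$$

*Step 3: errors.* Run the cycle from the same point $x_0$ with $\widetilde F$ in place of $F$. Set $R=\|x_0-x^*\|\le\sqrt{8\Delta(x_0)/\ell}$. During the short steps, the iterates stay within $(1+\eta)^TR\le2R$ of $x^*$. So each answer has an error of at most $2\eta R$.

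Since $I-F$ is nonexpansive, the short steps end within $2\eta TR$ of $x_T$. The output $\tilde x^+$ is then within

$$
(1+\tau)2\eta TR+2\eta\tau R\le6\eta\tau TR
$$

of $x^+$. This changes $\sqrt\Delta$ by at most $\ell^{3/2}\sqrt{\Delta(x_0)}$. As $\ell^{3/2}\le1/(1024\Lambda)$, (3.5) gives

$$
\sqrt{\Delta(\tilde x^+)}\le\Big(1-\frac1{1024\Lambda}\Big)\sqrt{\Delta(x_0)} .
$$

Because $\frac\ell8\|x-x^*\|^2\le\Delta(x)\le\frac12\|x-x^*\|^2$, the distance to $x^*$ is halved after $C\Lambda^2$ cycles. Each cycle uses $T+1$ queries. ∎

## 4. Fast convergence for a general spectrum.

**Theorem 4.1.** *Suppose that $E$ satisfies $(H)$. Then*

$$
N(E)\le\Big(2+\frac{\log\kappa}{n}\Big)^{Cn}\,W\omega .
$$

Repeating the corresponding algorithm $\lceil\log_2(1/\varepsilon)\rceil$ times gives the upper bound in (1.1).

To prove the theorem, we move the shift $\sigma$ of Proposition 2.5 from a large value to $0$, avoiding $E$. Each move adds an outer proximal algorithm, whose steps are computed by the previous one. The proximal steps grow in modulus as $\sigma$ approaches $0$.

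### 4.1. The cost of a change of scale.

Put $Q=10^5$, and call the intervals $I_j=[Q^j,Q^{j+1}]$, $j\in\mathbb Z$, *cells*. A cell is

- *void* if it meets neither $E$ nor $-E$;
- *positive* if it meets $E$ only, and *negative* if it meets $-E$ only;
- *mixed* if it meets both.

A *pole* of $I_j$ is a number $\pm Q^{j+1/2}$ such that $\pm I_j$, with the same sign, is disjoint from $E$. Every cell that is not mixed has a pole. We say that the move from $\sigma$ to $\sigma'$ *costs at most* $K$ if $N(E-\sigma')\le K\,N(E-\sigma)$.

**Lemma 4.2.** *Let $\sigma$ and $\sigma'$ be poles of $I_j$ and $I_k$, with $t=j-k\ge1$. The move from $\sigma$ to $\sigma'$ costs at most*

(a) *$Ct^3Q^{2t}$ in all cases;*

(b) *$Ct^2Q^{t/2}$ if both poles have the sign $\pm$ and $\pm[Q^k,Q^{j+1}]$ is disjoint from $E$;*

(c) *$(2t)^C$ if the poles have the same sign and $I_k,\dots,I_j$ are all void.*

*Proof.* We apply Proposition 2.5, with $\psi(s)=(s-\sigma')/(s-\sigma)$ and $r=|\sigma'/\sigma|=Q^{-t}$.

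(a) For $s\in E$ and any pole $\sigma$,

$$
\tfrac12\max(|s|,|\sigma|)\le|s-\sigma|\le2\max(|s|,|\sigma|).
$$

Hence $r/4\le|\psi|\le4$ on $E$, and Proposition 3.2 applies.

For (b) and (c) we use an elementary estimate. Let $0<\delta<1$ and $\gamma=\frac{1+\delta}{1-\delta}$. For poles of the same sign,

$$
\psi(s)\in[\gamma^{-1},\gamma]\ \text{ if }|s|\ge|\sigma|/\delta,\qquad
\psi(s)\in[r\gamma^{-1},r\gamma]\ \text{ if }|s|\le\delta|\sigma'|. \tag{4.1}
$$

(b) If $s\in E$ has the sign opposite to that of the poles, then $\psi(s)\in[r,1]$. Otherwise (4.1) applies with $\delta=Q^{-1/2}$. Thus $\psi(E)\subset[r/2,2]$, and Proposition 3.1 applies.

(c) Let $h=1+\lceil\log_Qt\rceil$, so that $Qt\le Q^h\le Q^2t$. If $t\le2h$, the claim follows from (b). Otherwise, insert the poles of $I_{j-h}$ and $I_{k+h}$ having the same sign as $\sigma$. By (b), the first and third moves each cost at most $Ct^3$.

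Now let $\psi$ and $r=Q^{-(t-2h)}\le10^{-5}$ refer to the middle move. Every $s\in E$ falls under (4.1) with $\delta=Q^{-h}$. Hence

$$
\gamma^{-1}\psi(E)\subset[r\gamma^{-2},r]\cup[\gamma^{-2},1],\qquad
\gamma^2-1\le5\delta\le\frac5{Qt}\le\frac1{40\log(1/r)} .
$$

Proposition 3.3 applies with $\ell=r$ and $m=\gamma^{-2}$. So the middle move costs at most $Ct^4$. ∎

### 4.2. Proof of Theorem 4.1.

Let $\mu=\min_E|s|$ and $L=\max_E|s|$. Let $j_+$ be the least integer with $Q^{j_+}>L$, and $j_-$ the greatest integer with $Q^{j_-+1}<\mu$. The cells $I_{j_+}$ and $I_{j_-}$ are void. Divide the list $I_{j_+},\dots,I_{j_-}$ into maximal runs of cells of the same type. Their lengths $t_1,t_2,\dots$ satisfy

$$
\sum_it_i\le4+\log\kappa. \tag{4.2}
$$

Call a cell *exceptional* if it contains the modulus of an endpoint of one of the intervals of $E$. There are at most $4n$ exceptional cells. Any other cell is either contained in $E$ or disjoint from it, and likewise for $-E$. Two adjacent nonexceptional cells share a point, so they have the same type. There are therefore at most $8n+1\le9n$ runs.

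In each run that is not mixed, choose a pole in the first cell and a pole in the last cell. They coincide if the run has one cell. Take them positive in a negative run, and negative otherwise. We move through these poles in order of decreasing modulus, and finally to $0$.

The first pole $\sigma$ satisfies $E-\sigma\subset|\sigma|\,[\frac12,2]$, so $N(E-\sigma)\le C$ by Proposition 3.1. In the final move to $0$ we have $\psi(E)\subset[\frac12,2]$, so this move costs at most $C$. Lemma 4.2 bounds the other moves as follows.

| Move | Cost at most |
|---|---|
| along a void run of length $t_i$ | $(2t_i)^C$ |
| along a positive or negative run of length $t_i$ | $(2t_i)^CQ^{t_i/2}$ |
| over a mixed run of length $t_i$ | $(2t_i)^CQ^{2t_i}$ |
| between adjacent runs, neither of them mixed | $C$ |

Let $u$ be the number of positive or negative cells, and $v$ the number of mixed cells. Multiplying the costs gives

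$$
N(E)\le Q^{u/2+2v}\prod_i(2t_i)^C .
$$

A nonexceptional positive or negative cell contributes a factor $Q^{1/2}$ to $W$. A nonexceptional mixed cell contributes $Q$ to $W$ and $Q$ to $\omega$. Hence

$$
Q^{u/2+2v}\le Q^{8n}\,W\omega .
$$

Finally, pad the sequence $(t_i)$ with ones so that it has $9n$ terms. The arithmetic-geometric mean inequality and (4.2) give

$$
\prod_i2t_i\le\Big(2+\frac{2(4+\log\kappa)}{9n}\Big)^{9n}\le\Big(3+\frac{\log\kappa}n\Big)^{9n}.
$$

The last three displays prove the theorem. ∎

*Remark 1.* All coefficients and iteration counts of this algorithm are fixed in advance from $E$. It uses no function values and stores $O(n)$ vectors. We have not tried to optimize the constants.

## 5. Optimality.

**Theorem 5.1.** *Suppose that $E$ satisfies $(H)$, that $W>1$, and that $\dim\mathcal H=\infty$. For every deterministic algorithm which starts from $x_0=0$ and makes $k$ exact gradient queries, there is a quadratic $\Phi$ with $\nabla\Phi\in\mathcal C(E)$ and $\|x^*\|=1$ for which the output satisfies*

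$$
\|x-x^*\|\ge\varrho^k,\qquad\varrho=\frac{W-1}{W+1}.
$$

Since $\log(1/\varrho)\le2/(W-1)$, this gives the lower bound in (1.1).

*Proof.* *Step 1: a polynomial inequality.* On the complement of $E$ in the Riemann sphere, define

$$
w(z)=\exp\Big(\frac12\int_E\frac{\operatorname{sgn}s}{s-z}\,ds\Big).
$$

This function is holomorphic, with $w(\infty)=1$ and $w(0)=W$. It has positive real part, because $\int_E|\operatorname{Im}z|\,|s-z|^{-2}ds<\pi$. So $B=(w-1)/(w+1)$ satisfies $|B|<1$, $B(\infty)=0$, and $B(0)=\varrho$.

Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. For $p\in\mathcal P$, the function $pB^k$ is holomorphic at $\infty$ as well. The maximum principle gives $\max_E|p|\ge\varrho^k$.

*Step 2: a tridiagonal operator.* The integral $\int p^2d\nu$ is convex in $p\in\mathcal P$. It is continuous and linear in $\nu$ on the weak-star compact convex set of probability measures on $E$. By the minimax theorem [21], some $\nu$ satisfies $\int p^2d\nu\ge\varrho^{2k}$ for all $p\in\mathcal P$. Only finitely many moments are involved, so by Carathéodory's theorem we may take $\nu$ supported on finitely many points. Their number $d$ exceeds $k$, since no $p\in\mathcal P$ vanishes on the support.

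On $L^2(\nu)$, let $H$ be multiplication by $s$, let $\xi=1$, and let $b=H\xi$. Orthonormalize $b,Hb,\dots,H^{d-1}b$ into a basis $e_1,\dots,e_d$. Then $He_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ for $j<d$, and

$$
\operatorname{dist}\big(\xi,\operatorname{span}(e_1,\dots,e_k)\big)=\min_{p\in\mathcal P}\|p\|_{L^2(\nu)}\ge\varrho^k . \tag{5.1}
$$

*Step 3: hiding the basis.* Fix $s_0\in E$. For a linear isometry $U:L^2(\nu)\to\mathcal H$, consider

$$
F(x)=UHU^*x+s_0(I-UU^*)x-Ub .
$$

This map belongs to $\mathcal C(E)$, and its zero is $U\xi$.

Denote the queries by $z_1,\dots,z_k$ and the output by $z_{k+1}$. Choose the orthonormal vectors $u_j=Ue_j$ successively, with $u_j$ orthogonal to every $z_i$ such that $i\le\min(j,k+1)$. This is consistent: under these conditions $F(z_j)$ depends only on $u_1,\dots,u_j$, so $z_{j+1}$ is known before $u_{j+1}$ is chosen. The output is orthogonal to $u_j$ for all $j>k$, and (5.1) concludes the proof. ∎

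*Remark 2.* The existence of a potential is essential in Theorem 4.1. Every orthogonal operator satisfies the inequalities (2.1) for $E=\{-1,1\}$. Apply Step 3 with $H$ the cyclic shift on $k+1$ coordinates, $b=e_1$, and $s_0=1$. The solution is then $u_{k+1}$, and $k$ queries do not reduce the error at all.

## 6. Some applications.

### 6.1. The price of a large proximal step.

**Corollary 6.1.** *Let $E\subset[0,L]$ be the union of $n$ disjoint intervals $[a_i,b_i]$. Let $\lambda>0$, $0<\varepsilon<1$, and*

$$
W_\lambda=\prod_{i=1}^n\sqrt{\frac{1+\lambda b_i}{1+\lambda a_i}} .
$$

*If $\nabla\Phi\in\mathcal C(E)$, then $p=\operatorname{prox}_{\lambda\Phi}(z)$ can be computed within $\varepsilon\|z-p\|$ using at most*

$$
\big(2+n^{-1}\log(1+\lambda L)\big)^{Cn}\,W_\lambda\,\lceil\log_2(1/\varepsilon)\rceil
$$

*gradient evaluations. In infinite dimension, every deterministic method needs at least $\frac12(W_\lambda-1)\log(1/\varepsilon)$ evaluations in the worst case.*

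*Proof.* By (2.2), the map $F\mapsto F+(I-z)/\lambda$ is a bijection from $\mathcal C(E)$ onto $\mathcal C(E+1/\lambda)$. Apply (1.1) to $E+1/\lambda$, for which $W=W_\lambda$ and $\omega=1$. ∎

For example, if $E=[0,\ell]\cup[L/2,L]$ with $0<\ell<L/2$, then $W_\lambda\le2$ for every $\lambda\le1/\ell$. In this range, increasing the step of (IPA) costs only logarithmic factors.

### 6.2. An accelerated sublinear rate without convexity.

**Corollary 6.2.** *Let $0<\nu\le\ell\le L$ and $\nabla\Phi\in\mathcal C([-\ell,-\nu]\cup[0,L])$. Suppose that $\Phi$ has a critical point within a known distance $R$ of $x_0$, and let $0<\varepsilon\le\nu R$. Then a point with $\|\nabla\Phi(x)\|\le\varepsilon$ can be found with at most*

$$
C\Big(\frac\ell\nu\Big)^{3/2}\sqrt{\frac{LR}\varepsilon}\ \log^C\Big(\frac{4LR}\varepsilon\Big)
$$

*gradient evaluations.*

*Proof.* Write $E=[-\ell,-\nu]\cup[0,L]$ and take $\lambda=4R/\varepsilon\ge4/\nu$. Then $(1+\lambda s)^2\ge1$ on $E$. By Lemma 2.3 and (2.1), $J_\lambda$ is well defined and nonexpansive. It fixes the critical points, so $p=J_\lambda x_0$ satisfies

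$$
\|x_0-p\|\le2R,\qquad\|\nabla\Phi(p)\|=\|x_0-p\|/\lambda\le\varepsilon/2 .
$$

It remains to compute $p$ within $\varepsilon/(2L)$. The set $E+1/\lambda$ satisfies $(H)$ with $n=2$ and

$$
\kappa\le1+\lambda L,\qquad W\le\sqrt{2\ell/\nu}\,\sqrt{1+\lambda L},\qquad\omega\le2\ell/\nu .
$$

We conclude by Theorem 4.1, halving the error $\lceil\log_2(4LR/\varepsilon)\rceil$ times. ∎

For fixed $\ell/\nu$, this is the rate $1/k^2$ up to logarithmic factors. By Theorem 5.1 for the interval $[2\varepsilon/R,L]$, that rate is optimal even for convex quadratics.

### 6.3. Cohypomonotone min-max problems.

Let $\mathcal H=\mathcal H_1\times\mathcal H_2$ and $\Sigma(u,v)=(u,-v)$. The saddle operator of $\Phi$ is $A=\Sigma\nabla\Phi$. It is called $\rho$-cohypomonotone [5] if

$$
\langle A(x)-A(y),x-y\rangle\ge-\rho\|A(x)-A(y)\|^2\qquad\forall x,y. \tag{6.1}
$$

**Corollary 6.3.** *Suppose that $A$ is $L$-Lipschitz and satisfies (6.1), where $\rho\ge1/L$ is arbitrary. Suppose that $A$ has a zero within a known distance $R$ of $x_0$, and let $0<\varepsilon\le R/\rho$. Then a point with $\|A(x)\|\le\varepsilon$ can be found with at most*

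$$
C\,\frac{\rho L^2R}{\varepsilon}\,\log^3\Big(\frac{4LR}\varepsilon\Big)
$$

*gradient evaluations.*

*Proof.* By (6.1), the map $I+2\rho A$ satisfies (2.3) with constants $1$ and $3\rho L$. For each $y$, so does the map

$$
x\mapsto\Sigma\big(x+2\rho A(x)-y\big),
$$

which is the gradient of $\frac12\langle\Sigma(x-y),x-y\rangle+2\rho\Phi(x)$. By Lemma 2.2(iv), $J=(I+2\rho A)^{-1}$ is defined everywhere, and it is nonexpansive. By Proposition 3.2, the distance to $Jy$ can be halved with $C(\rho L)^2\log^2(6\rho L)$ evaluations.

Consider Halpern's iteration $y_0=x_0$, $y_{j+1}=\frac1{j+2}y_0+\frac{j+1}{j+2}Jy_j$. For a nonexpansive map with a fixed point within $R$ of $y_0$, it satisfies $\|y_k-Jy_k\|\le2R/(k+1)$; see [15]. With $k=\lceil2R/(\rho\varepsilon)\rceil$, we obtain

$$
\|A(Jy_k)\|=\frac{\|y_k-Jy_k\|}{2\rho}\le\frac\varepsilon2 .
$$

Now compute each value of $J$ within $\delta=\varepsilon/(2L(k+1))$. By nonexpansiveness, the iterates deviate from the exact ones by at most $k\delta\le R$. The final approximation of $Jy_k$ is within $(k+1)\delta$ of it, so its residual is at most $\varepsilon$.

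The exact iterates stay within $R$ of the fixed point. Hence every computed iterate $y$ satisfies $\|y-Jy\|\le4R$, and $\lceil\log_2(4R/\delta)\rceil$ halvings suffice for each value of $J$. The bound follows from $k+1\le4R/(\rho\varepsilon)$ and $1\le\rho L\le LR/\varepsilon$. ∎

## 7. Comparison with earlier results.

For linear systems, the dependence of the optimal rate on the spectrum is classical [7, 17]. Theorem 5.1 follows that line, combining a Bernstein–Walsh type inequality with Nemirovsky's resisting oracle. Our main contribution is the nonlinear upper bound.

- **Convex functions with spectral gaps.** The closest work is that of Kelner et al. [13]. They obtain the complexity $\sqrt{\kappa_1\cdots\kappa_n}$, up to logarithmic factors, and a nearly matching lower bound. Their functions are sums of convex terms acting on fixed orthogonal subspaces. Oymak [19] also works with fixed subspaces, and Goujaud et al. [10] treat quadratics and local convergence. Theorem 4.1 is global and needs neither a decomposition nor convexity; Example A.2 shows that its class is larger. Alternating short and long steps goes back to Gelfand and Tsetlin [9], and is used for stiff equations [8]. To our knowledge, its analysis from the two-point inequality (3.2) is new.

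- **Indefinite problems.** Gradient descent on $\|F\|^2$ is studied in [1] under second-order smoothness assumptions. Azizian et al. [4] use finite differences to transform the spectrum, with guarantees that are local for nonlinear fields. The function $M$ is related to differences of Moreau envelopes [12] and to the D-gap function [20]. Lemma 2.2 shows that it yields a global rate under (2.3) alone.

- **Cohypomonotone problems.** It is known that large proximal steps restore nonexpansiveness [5]. The difficulty is to compute them. The first-order guarantees that we know of require $\rho<1/(2L)$ [14] or $\rho<1/L$ [2], and apply to general operators. Corollary 6.3 removes the restriction on $\rho$ for unconstrained min-max problems, by using their potential.

- **Nested proximal algorithms.** Computing the steps of an accelerated proximal method by an inner algorithm is the principle of Catalyst [16], itself based on [11]. Proposition 2.5 extends this principle to steps of either sign and to nonconvex subproblems.

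## 8. Perspectives.

The main open question is whether the factor $\omega$ is necessary. For $E=[-L,-\mu]\cup[\mu,L]$, we only know that the complexity lies between $\kappa$ and $\kappa^2$, up to logarithmic factors. Proposition 3.2 rests on a Polyak–Łojasiewicz inequality for $M$. Such an inequality alone does not allow acceleration [22], so an improvement must use more of the structure.

It would also be useful to have algorithms that detect the gaps of $E$ as they run, and to understand spectra in which the number of intervals is comparable to $\log\kappa$.

## Appendix A. Auxiliary results.

**Proposition A.1.** *Let $\Phi\in C^2(\mathcal H)$ and let $E$ be nonempty and compact. Then $\nabla\Phi\in\mathcal C(E)$ if and only if the spectrum of $\nabla^2\Phi(x)$ is contained in $E$ for every $x$.*

*Proof.* Write $F=\nabla\Phi$. Suppose that $F\in\mathcal C(E)$ and $\sigma\notin E$. Apply (2.1) to $(s-\sigma)^2-\operatorname{dist}(\sigma,E)^2$ and let $y\to x$. The self-adjoint operator $\nabla^2\Phi(x)-\sigma I$ is then bounded below, and hence invertible.

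Conversely, let $q(s)=as^2+bs+c$ be nonnegative on $E$. We have $F(x)-F(y)=H(x-y)$, where $H$ is an average of Hessians. The spectrum of $H$ lies in the convex hull of $E$. This proves (2.1) if $q\ge0$ on that hull.

Otherwise $q(s)=a((s-\sigma)^2-d^2)$, with $a>0$ and $0<d\le\operatorname{dist}(\sigma,E)$. The derivative of $F-\sigma I$ is everywhere invertible, with inverse of norm at most $1/d$. By the Hadamard–Lévy theorem [6, section 15], a $C^1$ map of a Banach space with this property is a diffeomorphism onto the whole space. Its inverse is therefore $1/d$-Lipschitz, which is (2.1). ∎

**Example A.2.** On $\mathbb R^2$, take $0<\epsilon<1/8$ and define

$$
S_\vartheta=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad
\vartheta(x)=\epsilon\log(1+\|x\|^2),\qquad
\Phi(x)=\tfrac12\langle S_{\vartheta(x)}x,x\rangle .
$$

Both $\|x\|\,\|\nabla\vartheta(x)\|$ and $\|x\|^2\|\nabla^2\vartheta(x)\|$ are at most $2\epsilon$. Differentiating twice gives

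$$
\|\nabla^2\Phi(x)-S_{\vartheta(x)}\|\le5\epsilon+2\epsilon^2\le7\epsilon .
$$

So the eigenvalues of the Hessian are within $7\epsilon$ of $\pm1$. Since $\vartheta$ takes every nonnegative value, the second derivative in any fixed direction takes both signs. Hence $\Phi$ is not convex-concave in any linear coordinates.

The function $\Phi+\frac{1+8\epsilon}2\|\cdot\|^2$ is convex, and its Hessians have their spectra in $[\epsilon,15\epsilon]\cup[2+\epsilon,2+15\epsilon]$. Every direction has curvature greater than $2$ at some point, so no fixed subspace carries the small eigenvalues.
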